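# f-msi Is a Θ(n^{log₂(4/3)})-Approximation for Metric k-Medians for Every Fixed k ≥ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The `f-msi` linkage merges the two clusters that minimize the smaller size times the distance between their representatives, and it keeps the representative of the larger cluster. It was recently proposed as a quadratic-time method for hierarchical $k$-medians, and its worst-case quality was left open.

We show that in general metrics, for every fixed $k\ge2$, its worst-case approximation ratio on at most $n$ points is $\Theta(n^{\log_2(4/3)})$, roughly $n^{0.415}$. The worst-case ratio between the costs of an inherited representative and a medoid has the same order. The lower bound extends to every linkage with inherited representatives whose value is non-decreasing in the two sizes, is increasing and unbounded in the distance, and depends on nothing else, provided input order decides inheritance between equal sizes. For fixed $k$, `f-msi` is therefore asymptotically optimal in this class.

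With arbitrary $\gamma$-approximate merges, the exponent for fixed $k$ and $\gamma$ is exactly $\log_2\frac{2+2\gamma}{2+\gamma}$. For exact merges, we also prove an $O(n^{\log_2(3/2)})$ bound that is uniform in $k$, and an $\Omega(n^{0.228})$ bound in Euclidean spaces of unbounded dimension.

## 1 Introduction

A linkage method starts from $n$ singletons and repeatedly merges two clusters, which gives one clustering for every $k$. The $k$-medians objective scores each of these by the total distance from the points to the medoids of their clusters.

The greedy method for this objective, `msi` (Schubert, 2021), examines the medoid of every candidate union. Anonymous (2026) proposed a cheaper rule, `f-msi`, in which each cluster $C$ carries a representative $r_C$ and

$$\mathtt{dist}_f(A,B)=\min\{|A|,|B|\}\cdot d(r_A,r_B).$$

A merged cluster inherits the representative of its larger part. The method runs in quadratic time, has no inversions, and is close to `msi` in experiments. It also has a subquadratic variant for points in Euclidean space, whose merges are $\gamma$-approximate.

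The quality guarantees in that paper concern a single merge. Its Proposition 4.1 shows that an $\alpha$-approximate medoid remains $(4\alpha+1)$-approximate after one inheritance. Its Theorem 4.2 compares one step of `f-msi` with one step of `msi`, assuming that all representatives are $\alpha$-approximate. This leaves open how large $\alpha$ can become, how costly the final clustering can be, and whether another weighting of the sizes would do better. We answer these questions for general metrics and fixed $k$.

### 1.1 Our Contributions

For $\gamma\ge1$, let

$$\theta(\gamma)=\log_2\frac{2+2\gamma}{2+\gamma}.$$

Thus $\theta(1)=\log_2(4/3)\approx0.415$ and $\theta(2)=\log_2(3/2)\approx0.585$.

- **Lower bounds.** For $2\le k\le n/2$, every *size–distance linkage* (Definition 3.1) has ratio $\Omega(n^{\theta(1)})$ in general metrics and $\Omega(n^{0.228})$ in Euclidean spaces of unbounded dimension. This holds even if exact medoids are computed afterwards. With $\gamma$-approximate merges, `f-msi` can lose a factor $\Omega(n^{\theta(\gamma)})$ in general metrics.
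- **Matching upper bounds.** For fixed $k$ and $\gamma$, every such execution in a metric space has ratio $O(n^{\theta(\gamma)})$, even if its cost is measured at the inherited representatives. The representative of each cluster $C$ is an $O(|C|^{\theta(\gamma)})$-approximate medoid, which is also tight.
- **All levels at once.** For fixed $\gamma$, the ratio is $O(n^{\theta(2\gamma)})$ with a constant independent of $k$.

**Limitations.** The constant in the matching upper bound depends on $k$. If $k$ may grow with $n$, we only locate the exponent of `f-msi` between $\theta(1)$ and $\theta(2)$. We do not determine the Euclidean exponent. For $\gamma>1$, the lower bound concerns adversarial choices among the permitted merges, and a particular implementation might avoid them.

### 1.2 Related Work

**Worst-case quality of linkage methods.** We know of no published bound on the approximation ratio of `f-msi`. The closest result is the $\Omega((3/2)^d)$ lower bound for Ward's method and $k$-means in $\mathbb R^d$ (Großwendt et al., 2019). The upper bounds in that work require separated clusters or one-dimensional data. Constant-factor hierarchies for $k$-medians can be computed by other methods (Plaxton, 2006; Lin et al., 2010), so the polynomial loss found here is not forced by the hierarchy.

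**Greedy deletion of centers.** Chrobak et al. (2006) place the ratio of reverse greedy for $k$-median between $\Omega(\log n/\log\log n)$ and $O(\log n)$. That algorithm reassigns points individually, whereas `f-msi` moves whole clusters. We borrow two of their ideas: a tree attached to a hub, along which centers retreat from the hub, and the estimate of each step by averaging over the surplus centers. Our tree is the binomial tree, the standard worst case for union by size. A single step of `f-msi` also coincides with the rule for deleting one scenario in scenario reduction (Dupačová et al., 2003).

## 2 Preliminaries

The input is a set $\mathcal X$ of at most $n$ points in a metric space with distance $d$. We follow the notation of Anonymous (2026). Let $\mathtt{dsum}(p,C)=\sum_{x\in C}d(p,x)$. The *medoid* $m_C$ minimizes this sum over $p\in C$. For a set $S$, let $\mathtt{dsum}(S,C)=\sum_{x\in C}d(x,S)$. For a clustering $\mathcal C$, define

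$$\mathtt{cost}(\mathcal C)=\sum_{C\in\mathcal C}\mathtt{dsum}(m_C,C),\qquad \mathtt{rcost}(\mathcal C)=\sum_{C\in\mathcal C}\mathtt{dsum}(r_C,C).$$

Then $\mathtt{cost}\le\mathtt{rcost}$. We write $\mathtt{opt}_k$ for the minimum cost of a $k$-clustering. The *inheritance ratio* of $C$ is $\mathtt{dsum}(r_C,C)/\mathtt{dsum}(m_C,C)$, with $0/0=1$.

**Runs.** A cluster is *active* from its creation until it is merged. A *$\gamma$-run* repeatedly merges active clusters $A,B$ whose $\mathtt{dist}_f$ is at most $\gamma$ times the current minimum. With the names chosen so that $|A|\ge|B|$, it sets $r_{A\cup B}=r_A$. We say that $B$ is *absorbed* by $A$, and call $d(r_A,r_B)$ the *jump* of $B$. The executions of `f-msi`, with arbitrary tie-breaking, are the $1$-runs.

Throughout, $\gamma\ge1$ is fixed, and

$$\lambda=1+\gamma,\qquad \beta=1+2\gamma,\qquad \theta=\theta(\gamma),\qquad g=1-\theta=\log_2(1+1/\lambda).$$

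## 3 Lower Bounds

**Definition 3.1.** A *size–distance linkage* merges a pair minimizing $L(|A|,|B|,d(r_A,r_B))$. Here $L$ is symmetric and non-decreasing in its first two arguments, and strictly increasing and unbounded in the third. The new representative is $r_A$ or $r_B$. If $|A|=|B|$, it is the one that comes first in the input.

The class contains `f-msi` with this tie rule. It also contains the variants that weight the distance, or a positive power of it, by the sum, product or harmonic mean of the sizes. Proofs for this section are in Appendix A.

**Theorem 3.2.** *For every size–distance linkage and all $2\le k\le n/2$, there is a metric instance with at most $n$ points on which the resulting $k$-clustering has cost $\Omega(n^{\log_2(4/3)})\cdot\mathtt{opt}_k$. There is also an instance in $\mathbb R^n$ with ratio $\Omega(n^{\log_2(4-2\sqrt2)})$. The implied constants are absolute.*

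The metric instance is a binomial tree on $2^m$ points, in which a point of depth $i$ lies at distance about $2^{-i}$ from a hub. Every point is absorbed by its parent, so the representatives move away from the hub. The root ends up representing all points at cost about $2^m$, while the hub would serve them at cost about $(3/2)^m$. Approximate merges allow faster movement.

**Theorem 3.3.** *For all $2\le k\le n/2$, there is a metric instance with at most $n$ points and a $\gamma$-run whose $k$-clustering has cost $\Omega(n^{\theta(\gamma)})\cdot\mathtt{opt}_k$. There is also a metric instance with at most $n$ points and a $\gamma$-run whose final cluster has inheritance ratio $\Omega(n^{\theta(\gamma)})$. The implied constants depend only on $\gamma$.*

For `f-msi` itself, the tie rule is inessential.

**Proposition 3.4.** *If repeated points are allowed, both bounds of Theorem 3.3 with $\gamma=1$ hold for every execution of `f-msi` on suitable instances.*

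## 4 Upper Bounds

Our main technical result says that a representative can be far from a small set of centers only if its cluster is expensive for those centers. All results in this section hold in every metric space and allow repeated points.

**Theorem 4.1.** *For every $k\ge1$ and $\gamma\ge1$, there is $c>0$ such that every cluster $C$ of every $\gamma$-run, and every nonempty set $S$ of at most $k$ points, satisfy*

$$\mathtt{dsum}(S,C)\ \ge\ c\,|C|^{1-\theta(\gamma)}\,d(r_C,S).$$

To see the difficulty, take $\gamma=1$ and one center. A representative at distance $D$ from the center can be absorbed by one at distance $2D+\varphi$, where $\varphi$ is the distance from the center to the closest other active representative. The lower bound uses only doubling. When $\varphi\approx D$, however, a merge can triple the distance, and repeated tripling would give the exponent $\log_2(3/2)$.

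The proof (Appendix C) shows that this cannot persist. If $\varphi$ is large early on, then many small clusters are already far from the center. This is impossible inside a cluster that is extremal for the inequality. Along a suitable random path down its dendrogram, the terms $\varphi$ then contribute only a constant factor in total.

Take $S=\{m_C\}$ and use $\mathtt{dsum}(r_C,C)\le\mathtt{dsum}(m_C,C)+|C|\,d(r_C,m_C)$. This gives the following.

**Corollary 4.2.** *Every cluster $C$ of a $\gamma$-run has inheritance ratio $O(|C|^{\theta(\gamma)})$, with a constant depending only on $\gamma$.*

The next two theorems are proved in Appendix D.

**Theorem 4.3.** *The $k$-clustering $\mathcal C$ of every $\gamma$-run satisfies $\mathtt{rcost}(\mathcal C)=O(n^{\theta(\gamma)})\cdot\mathtt{opt}_k$, with a constant depending only on $k$ and $\gamma$.*

With Theorem 3.3, this determines the worst-case ratio for every fixed $k\ge2$. With Theorem 3.2, it shows that no size–distance linkage improves on the worst case of `f-msi` by more than a factor depending on $k$.

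**Theorem 4.4.** *For every $k$, the $k$-clustering $\mathcal C$ of every $\gamma$-run satisfies $\mathtt{rcost}(\mathcal C)=O(n^{\theta(2\gamma)})\cdot\mathtt{opt}_k$, with a constant depending only on $\gamma$.*

## A Proofs of Section 3

### A.1 Forcing the dendrogram

Let $N=2^m\ge4$ and $V=\{0,\dots,N-1\}$, listed in this order. A *block* is an interval $[i2^j,(i+1)2^j)\subseteq V$. The two halves of a block are *siblings*, and $\hat I$ denotes the union of $I$ and its sibling. For $|I|\ge2$, let $\ell(I)$ be the distance between the first points of the two halves of $I$.

A metric on $V$ is *$\gamma$-forcing* if:

- **(a)** $\ell(I)\le\ell(J)$ whenever $I\subseteq J$ and $|I|\ge2$;
- **(b)** $\ell(\hat I)<\gamma\,d(x,y)$ whenever $I,J$ are disjoint non-sibling blocks with $|I|\le|J|$ and first points $x,y$.

**Lemma A.1.** *On a $1$-forcing metric, every size–distance linkage merges only siblings, and represents each block by its first point. On a $\gamma$-forcing metric, some $\gamma$-run does the same.*

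*Proof.* Suppose this has held so far. Let $I,J$ be active non-siblings with $|I|\le|J|$. The block $\hat I$ is a union of at least two active blocks. A smallest one, $I'$, has an active sibling $I''$. Both have size at most $|I|$, and

$$d(r_{I'},r_{I''})=\ell(I'\cup I'')\le\ell(\hat I)<\gamma\,d(r_I,r_J).$$

For $\gamma=1$, the pair $(I',I'')$ therefore has a strictly smaller value of $L$ than $(I,J)$. For general $\gamma$, we get $\mathtt{dist}_f(I',I'')<\gamma\,\mathtt{dist}_f(I,J)$, so a $\gamma$-run may merge the cheapest pair of active siblings. In both cases the sizes are equal, and the first point is kept. □

**Lemma A.2.** *Consider a metric on $V\cup\{o\}$ that is $\gamma$-forcing on $V$. Put $D(v)=d(v,o)$ and $t=N/4$, and assume that $D(0)=1$ and $\sum_{v\in V}D(v)\le M$. For the executions of Lemma A.1:*

1. *The inheritance ratio of $V$ is at least $(N-M)/(2M)$.*
2. *For every $k\ge2$, there is an instance with $N+k-2$ points whose $k$-clustering has cost at least $\frac{D(t)N/4-2M}{3M}\,\mathtt{opt}_k$. It can be taken Euclidean if the given metric is.*

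*Proof.* Any subset of $V$ has medoid cost at most $2M$, as we see by centering it at its point closest to $o$. Also $\mathtt{dsum}(0,V)\ge\sum_v(1-D(v))\ge N-M$. This proves part 1.

For part 2, shrink the block $Z=[N/4,N/2)$ towards $t$ by a small factor $\sigma>0$. In the Euclidean case, use a homothety. In general, multiply the distances inside $Z$ by $\sigma$, and give $x\in Z$ and $y\notin Z$ the distance $\sigma d(x,t)+d(t,y)$. In both cases, the distances within $(V\setminus Z)\cup\{t\}$ are unchanged, and the distance from $x\in Z$ to $y\notin Z$ tends to $d(t,y)$ as $\sigma\to0$.

Condition (a) survives, since $\ell$ is scaled on blocks inside $Z$ and unchanged on all others. For (b), there are four cases.

- If $I,J\subset Z$, both sides are scaled by $\sigma$.
- If $I\subsetneq Z$ and $J\cap Z=\emptyset$, only the left side tends to zero.
- If $J\subsetneq Z$ and $I\cap Z=\emptyset$, the original strict inequality for $(I,Z)$ gives the claim for small $\sigma$.
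- Otherwise neither side changes.

Now add $k-2$ points so far from $V$ and from each other that the first $N-2$ merges take place in $V$. This is possible because $L(1,1,\cdot)$ is unbounded.

The $k$-clustering then contains the block $[0,N/2)$. Pair each $x<N/4$ with $x+N/4\in Z$. The cost of this block is at least the sum of the distances within the pairs. As $\sigma\to0$, that sum tends to

$$\sum_{x<N/4}d(x,t)\ge D(t)N/4-M.$$

Since $M\ge1$, the cost is at least $D(t)N/4-2M$ for small $\sigma$. The clustering formed by $Z$, $V\setminus Z$ and the added singletons costs at most $3M$. □

### A.2 Proofs of Theorems 3.2 and 3.3

Take $N$ to be the largest power of two with $N+k-2\le n$, so that $N\ge n/4$. For the inheritance ratio, use $k=2$. All ratios are at least $1$, so we may assume that $N$ is large.

The *rank* $\nu(v)$ of $v\ne0$ is the position of its lowest binary one, counted from zero, and $\nu(0)=m$. The *parent* of $v\neq0$ is $v-2^{\nu(v)}$. The subtree of $v$ is then the block of size $2^{\nu(v)}$ starting at $v$.

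Let $I,J,x,y$ be as in (b), with $|I|=2^j$. Since $J$ neither meets $I$ nor is its sibling, the following hold.

- **(L)** If $I$ is a left half, then $\ell(\hat I)=d(x,x+2^j)$. If $y$ descends from $x$, it lies in the subtree of a child of $x$ of rank greater than $j$.
- **(R)** If $I$ is a right half, then $\ell(\hat I)$ is the distance from $x$ to its parent. The point $y$ is neither that parent nor a descendant of $x$.

**General metrics.** Let $q_j=1/\lambda-j\epsilon$ for a sufficiently small $\epsilon>0$. Let $D(v)$ be the product of $q_j$ over the positions $j$ of the binary ones of $v$. Join each $v$ to $o$ by an edge of length $D(v)$. Join each $v\ne0$ to its parent $u$ by an edge of length $D(u)-D(v)$. Since $q_j\le1/2$, the shortest-path metric has $d(v,o)=D(v)$ and

$$d(x,y)=\begin{cases}|D(x)-D(y)|&\text{if one of }x,y\text{ is an ancestor of the other},\\ D(x)+D(y)&\text{otherwise.}\end{cases}$$

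We call $x,y$ *unrelated* in the second case.

A block of size $2^{j+1}$ starting at $v$ has $\ell=(1-q_j)D(v)$. Both halves have a smaller value, which gives (a).

For (b), suppose first that $I$ is a left half. Then $\ell(\hat I)=(1-q_j)D(x)<D(x)$. If $y$ descends from $x$, then $D(y)<q_jD(x)$ by (L), so $d(x,y)>\ell(\hat I)$. Otherwise $d(x,y)\ge D(x)$.

Suppose next that $I$ is a right half. If $y$ is an ancestor of $x$, it lies above the parent by (R), so $d(x,y)>\ell(\hat I)$. Otherwise $y$ is unrelated to $x$, and for small $\epsilon$,

$$\ell(\hat I)=(1/q_j-1)D(x)<\gamma\,(D(x)+D(y)),$$

because $1/q_j-1\to\gamma$ while $D(y)$ has a positive limit.

The metric is thus $\gamma$-forcing. Moreover $D(N/4)\ge1/(2\lambda)$ and

$$\sum_vD(v)=\prod_{j<m}(1+q_j)\le N^g.$$

Lemma A.2 gives Theorem 3.3. With $\gamma=1$, it gives the first part of Theorem 3.2.

**Euclidean space.** Let $\gamma=1$, $Q=\frac12+\epsilon'$ and $\alpha_j=\frac12-j\epsilon$. Take orthonormal vectors $e_v$ and put $p_0=e_0$. For $v$ of rank $j$ with parent $u$, put

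$$p_v=\alpha_jp_u+\sqrt{Q-\alpha_j^2}\,\|p_u\|\,e_v .$$

Then $\|p_v\|^2=Q\|p_u\|^2$ and $\|p_v-p_u\|^2=(Q+2j\epsilon)\|p_u\|^2$, which gives (a).

To check (b), start with $\epsilon=\epsilon'=0$. If $u$ is the lowest common ancestor of $x$ and $y$, then

$$\|p_x-p_y\|^2=\|p_x\|^2+\|p_y\|^2\left(1-2\|p_x\|^2/\|p_u\|^2\right).$$

Also, $\ell(\hat I)^2$ equals $\|p_x\|^2/2$ in case (L) and $\|p_x\|^2$ in case (R). So (b) holds strictly, apart from two cases of equality:

1. Case (R), where $u$ is the parent of $x$ and $y$ lies $i\ge1$ levels below $u$.
2. Case (L), where $y$ is a child of $x$, necessarily of rank greater than $j$.

First make $\epsilon'$ slightly positive. In case 1, the difference $\|p_x-p_y\|^2-\ell(\hat I)^2$ becomes $(Q^i-2^{-i})\|p_u\|^2>0$. Then make $\epsilon$ positive and small enough to preserve all strict inequalities. This makes case 2 strict.

Let $o$ be the origin. Then $D(N/4)=\sqrt Q$, and for small $\epsilon'$,

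$$\sum_vD(v)=(1+\sqrt Q)^m\le2N^{1-\log_2(4-2\sqrt2)}.$$

Lemma A.2 completes the proof. □

### A.3 Proof of Proposition 3.4

Use the general metric with $\gamma=1$, or its modification from Lemma A.2. Replace each $v\in V$ by $\nu(v)+1$ copies, which gives $2N-1$ points in place of $V$. Halving $N$ if necessary keeps the total at most $n$. The copies of each point are merged first.

A block of length $2^j$ starting at $v$ now has size $2^{j+1}-1+\nu(v)-j$. A right half thus has size exactly $2^{j+1}-1$, and its left sibling is strictly larger. Every block of length at least $2^j$ has size at least $2^{j+1}-1$.

The comparison $\mathtt{dist}_f(I',I'')<\mathtt{dist}_f(I,J)$ in Lemma A.1 therefore remains valid, with blocks compared by length. The left representative is always inherited. Finally,

$$\sum_v(\nu(v)+1)D(v)\le m+1+\sum_{j<m}\frac{j+1}{2}\left(\frac32\right)^{m-1-j}=O\!\left((3/2)^m\right).$$

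The proof of Lemma A.2 applies with this bound as $M$. □

## B Useful Results about γ-Runs

**Proposition B.1.** *Every $\gamma$-run has the following properties.*

1. *The minimum of $\mathtt{dist}_f$ over active pairs never decreases.*
2. *If $B$ is absorbed while $Z\ne B$ is active, the jump of $B$ is at most $\gamma\,d(r_B,r_Z)$.*
3. *For every point $s$ and $\tau>0$, at most one absorbed cluster $B$ has both $d(r_B,s)<\tau$ and a jump of at least $2\gamma\tau$.*
4. *A merge of $A$ and $B$ increases $\mathtt{rcost}$ by at most $\mathtt{dist}_f(A,B)$.*

*Proof.* Representatives only disappear, and the cluster of a surviving representative only grows. This gives part 1. Part 2 follows from

$$|B|\,d(r_A,r_B)\le\gamma\,\mathtt{dist}_f(B,Z)\le\gamma|B|\,d(r_B,r_Z).$$

If two clusters were as in part 3, the representative of the later one would still be active when the earlier one is absorbed. By part 2, the earlier jump would be less than $2\gamma\tau$. Part 4 is the triangle inequality. □

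By concavity, for $0<u\le w$,

$$(w+u)^g-w^g\le(2u)^g-u^g=u^g/\lambda. \tag{1}$$

**The random descent.** Start at a cluster $C$. At a cluster $P=A\cup B$, where $B$ was absorbed by $A$, move to $A$ with probability $(|A|/|P|)^g$ and to $B$ otherwise. End at a singleton. Let $\mu(P)$ be the probability of visiting $P$. The *depth* $i(P)$ is the number of moves to absorbed clusters on the way from $C$ to $P$.

**Proposition B.2.** *The descent has the following properties.*

1. *Each move to an absorbed cluster has probability at most $1/3$, and $|P|^g\ge\lambda^{i(P)}\mu(P)|C|^g$.*
2. *Given $t$ absorbed clusters strictly inside $C$, the descent avoids them all with probability at least $2^{-t}$. At least $2^{-t}|C|$ points of $C$ lie outside their union.*
3. *There are $\omega\in(0,\theta)$ and $\epsilon>0$, depending only on $\gamma$, such that the following holds for every $M\ge1$. With probability at least $1-M^{-\epsilon}$, every visited $P$ satisfies $\lambda^{i(P)}(|P|/|C|)^\omega\le M$.*

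*Proof.* The probability of moving to $B$ is at most $1-2^{-g}=1/(\lambda+1)\le1/3$. By (1), it is also at most $(|B|/|P|)^g/\lambda$. Multiplying along the path gives part 1.

For part 2, use induction on the starting cluster $A\cup B$. If $B$ is listed, we move to $A$ with probability at least $1/2$, and at most $t-1$ listed clusters remain. Otherwise, apply the hypothesis to both parts. The same argument applies to the descent towards a uniformly random point, which gives the count.

For part 3, a direct calculation gives

$$\theta-\frac{\log_2\lambda}{\lambda+1}=1-H_2\!\left(\frac1{\lambda+1}\right)>0,$$

where $H_2$ is the binary entropy. Choose $\omega$ strictly between $\log_2\lambda/(\lambda+1)$ and $\theta$.

Consider $X=(\lambda^{i(P)}(|P|/|C|)^\omega)^\epsilon$ at the current cluster $P$, and put $x=(|A|/|P|)^g\in[2^{-g},1]$. Since $|B|\le|P|/2$, one move multiplies $X$ in expectation by at most

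$$F(x)=x^{1+\epsilon\omega/g}+(1-x)(\lambda2^{-\omega})^\epsilon .$$

The function $F$ is convex, $F(1)=1$, and

$$F(2^{-g})=2^{-\epsilon\omega}\,\frac{\lambda+\lambda^\epsilon}{\lambda+1}.$$

The last expression equals $1$ at $\epsilon=0$ and has negative derivative there. For small $\epsilon>0$, the process $X$ is therefore a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $M^\epsilon$ with probability at most $M^{-\epsilon}$. □

## C Proof of Theorem 4.1

Fix the run and $S$, and write $D_P=d(r_P,S)$. We may assume that some $D_P$ is positive. For $\rho>0$, define

$$f_\rho(t)=\min\{t,\sqrt{\rho t}\},\qquad c(\rho)=\min_{P:\,D_P>0}\frac{\mathtt{dsum}(S,P)}{f_\rho(D_P)\,|P|^g},$$

where $P$ ranges over the clusters of the run. Since $r_P\in P$, we have $c(\rho)>0$. Set $c(0)=1$.

The next lemma shows that $c$ loses only a constant factor across any range of scales that contains no distance between centers.

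**Lemma C.1.** *There are $\Gamma\ge1$ and $\kappa\in(0,1]$, depending only on $k$ and $\gamma$, with the following property. If $\delta\ge0$, $\rho>0$, and no distance between points of $S$ lies in $(\delta,\Gamma\rho)$, then $c(\rho)\ge\kappa\min\{1,c(\delta)\}$.*

The lemma implies the theorem. Let $0=\delta_0<\dots<\delta_t$ be the distances occurring in $S$, so that $t\le k^2$. Since $f_{\Gamma\rho}\le\sqrt\Gamma f_\rho$,

$$c(\delta_{i+1})\ge\Gamma^{-1/2}c(\delta_{i+1}/\Gamma)\ge\kappa\Gamma^{-1/2}\min\{1,c(\delta_i)\}.$$

Apply the lemma once more with $\delta=\delta_t$ and $\rho=\max_PD_P$. Then $f_\rho(D_P)=D_P$ for all $P$, and $c(\rho)\ge(\kappa\Gamma^{-1/2})^{k^2+1}$.

It remains to prove the lemma.

### C.1 Constants and the extremal cluster

Take $\omega$ and $\epsilon$ from Proposition B.2. Choose the following constants in order. They depend only on $k$ and $\gamma$.

- Let $i_0=\lceil\log_3(3k)\rceil$ and $p=2^{-ki_0-1}$.
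- Choose an integer $T$ with $(\lambda/\sqrt\beta)^T\ge2/p$. This is possible because $\lambda^2>\beta$.
- Let $\Lambda=\beta^T$, $K=2^{k+4}\beta\sqrt\Lambda$ and $M=2^{(k+2)/\epsilon}$.
- Choose $\eta\in(0,1)$ so small that the numbers $\epsilon_i=\big(16\gamma KM\eta^\theta2^{-i(\theta-\omega)}\big)^{1/2}$, for $i\ge1$, sum to at most $1/4$.
- Let $\xi=2^{-k-3}\eta$ and $\Gamma=6\gamma(\Lambda/\xi)^2$.

Write $f=f_\rho$. Let $C$ attain $c(\rho)$, and put $W=|C|$ and $R=D_C$. By minimality, every family $\mathcal F$ of disjoint clusters inside $C$ satisfies

$$\sum_{P\in\mathcal F}f(D_P)|P|^g\le\frac{\mathtt{dsum}(S,C)}{c(\rho)}=f(R)W^g. \tag{2}$$

### C.2 The case $R>\Lambda\rho$

Consider the descent from $C$. Mark an absorbed cluster $B$ of depth $i\ge1$ if $D_B<R\beta^{-i}$ and its absorber $A$ has $D_A\ge R\beta^{-(i-1)}$. Its jump then exceeds $2\gamma R\beta^{-i}$. By Proposition B.1(3), at most $k$ clusters of each depth are marked.

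At most $ki_0$ absorbed clusters of depth one equal or contain a marked cluster of depth at most $i_0$. The descent avoids them with probability at least $2^{-ki_0}$. Given that it enters any other absorbed cluster of depth one, it meets a mark with probability at most

$$\sum_{i>i_0}k\,3^{-(i-1)}\le\tfrac12 .$$

So it avoids all marks with probability at least $p$.

Stop the descent when it first reaches depth $T$ or a singleton. The possible stopping clusters are disjoint. If the descent stops at $P$, of depth $i$, without meeting a mark, then $D_P\ge R\beta^{-i}\ge\rho$. By Proposition B.2(1),

$$f(D_P)|P|^g\ge(\lambda/\sqrt\beta)^i\,\mu(P)\,f(R)W^g .$$

By (2), such clusters of depth $T$ have total probability at most $p/2$. Such singletons therefore have total probability at least $p/2$. A singleton has $\mathtt{dsum}(S,P)=D_P\ge f(D_P)$. Summing gives $\mathtt{dsum}(S,C)\ge\frac p2f(R)W^g$, that is, $c(\rho)\ge p/2$.

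### C.3 The case $R\le\Lambda\rho$

Since $f(R)\le R$, it suffices to show that

$$\mathtt{dsum}(S,C)\ge\kappa\min\{1,c(\delta)\}\,RW^g. \tag{3}$$

If $R<32\beta\delta$, then $f_\delta(R)\ge R/\sqrt{32\beta}$, and (3) follows from the definition of $c(\delta)$. If $\eta W<1$, then $\mathtt{dsum}(S,C)\ge R\ge\eta RW^g$. So assume that $R\ge32\beta\delta$ and $\eta W\ge1$.

Let $s\in S$ be closest to $r_C$. Put $\Delta_P=d(r_P,s)$ and $H=\Gamma\rho$, so that $\delta\le R\le H/6$. Every center is either within $\delta$ of $s$ or at least $H$ away. Hence

$$\Delta_P\le H/3\quad\Longrightarrow\quad D_P\ge\Delta_P-\delta. \tag{4}$$

**Step 1: clusters arriving from far away.** An *import* is a maximal cluster $P\subseteq C$ with $\Delta_P>H/3$. Imports are disjoint, and each is absorbed by a cluster with $\Delta\le H/3$. Call an import *cheap* if $D_P<H/(6\gamma)$, and *costly* otherwise.

The center closest to the representative of a cheap import is more than $H/6$ from $s$, and hence at least $H$ from $s$. The import thus has $\Delta_P>5H/6$ and a jump greater than $H/2$. By Proposition B.1(3) with $\tau=H/(6\gamma)$, there are at most $k$ cheap imports.

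A costly import has $f(D_P)\ge\rho\Lambda/\xi\ge R/\xi$. By (2),

$$\sum_{P\text{ costly}}|P|^g\le\xi W^g. \tag{5}$$

In particular, costly imports contain at most $\xi W$ points. Call a point of $C$ *local* if it lies in no import. By Proposition B.2(2), the number of local points is at least

$$(2^{-k}-\xi)W\ge2^{-k-1}W.$$

The conclusion of (4) holds for every cluster inside $C$ that contains a local point.

**Step 2: some other representative is close to $s$.** Let $B\subsetneq C$ be an absorbed cluster, and consider the moment just before its absorption. Let $\varphi_B$ be the minimum of $\Delta_Z$ over active clusters $Z\subseteq C$ other than $B$. One of these is represented by $r_C$, so $\varphi_B\le R$.

**Claim C.2.** *If $\varphi_B>4\beta\delta$, then $\varphi_B\le KR\,(U/W)^\theta$, where $U=8\gamma|B|(1+\Delta_B/\varphi_B)$.*

*Proof.* Write $\varphi=\varphi_B$. If $U>2^{-k-3}W$, the claim follows from $\varphi\le R$. Assume otherwise.

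The current minimum of $\mathtt{dist}_f$ is at most $|B|(\Delta_B+\varphi)=U\varphi/(8\gamma)$. By Proposition B.1(1), every earlier merge had $\mathtt{dist}_f\le U\varphi/8$.

Take a cluster $P\subseteq C$ that has already been created and has $|P|>U$. Follow it to the active cluster containing it, which is not $B$ because $|B|<U$. Each change of representative at least doubles the size. The jumps along the way thus sum to at most

$$\frac{U\varphi}{8}\left(\frac1U+\frac1{2U}+\cdots\right)=\frac\varphi4 .$$

Hence $\Delta_P\ge3\varphi/4$.

For each local point, take the largest already created cluster that contains it and has size at most $U$. These clusters form a disjoint family. Each member other than $B$ is of one of three kinds:

- It is active, and so has $\Delta\ge\varphi$.
- It passed its representative to a cluster of size greater than $U$, and so has $\Delta\ge3\varphi/4$.
- It was absorbed, creating a cluster of size greater than $U$, so its absorber has $\Delta\ge3\varphi/4$.

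Put $\tau=\varphi/(2\beta)$. A member of the third kind with $\Delta<\tau$ has a jump greater than $\beta\tau-\tau=2\gamma\tau$. By Proposition B.1(3), there is at most one such member. Discard it and $B$.

The remaining members contain at least $2^{-k-1}W-2U\ge2^{-k-2}W$ points. By (4), each has $D_P\ge\tau-\delta\ge\tau/2$. Since $\tau/2\le\Lambda\rho$, this gives $f(D_P)\ge\tau/(2\sqrt\Lambda)$. Each also has $|P|^g\ge|P|\,U^{-\theta}$. Now (2) yields

$$2^{-k-2}\,W\,U^{-\theta}\,\frac{\varphi}{4\beta\sqrt\Lambda}\le RW^g,$$

which is the claim. □

**Step 3: good descents.** The size of the cluster represented by $r_C$ at most doubles in each merge. So there is a cluster $C_0\subset C$ with representative $r_C$ and $\eta W/2<|C_0|\le\eta W$. From now on, $\mu$ and depths refer to the descent from $C_0$.

Call this descent *good* if it avoids all imports and satisfies the event in Proposition B.2(3). It avoids the cheap imports with probability at least $2^{-k}$. By (5) and Proposition B.2(1), it enters a costly import with probability at most

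$$\xi\,(W/|C_0|)^g\le2\xi/\eta=2^{-k-2}.$$

The event in Proposition B.2(3) fails with probability at most $2^{-k-2}$. The descent is therefore good with probability at least $2^{-k-1}$.

**Step 4: distances along a good descent.** Let $E_i=R\lambda^{-i}$. Let $i^*$ be the largest $i$ with $E_i\ge32\beta\delta$, or $\infty$ if $\delta=0$. Stop the descent when it first reaches depth $i^*$ or a singleton.

Let $B_1,B_2,\dots$ be the absorbed clusters visited by a good descent until it stops, and let $B_0=C_0$. We show that $y_i:=\Delta_{B_i}/E_i\ge1/2$. Note that $y_0=1$.

Let $i\ge1$. Since $|B_i|\le2^{-i}|C_0|$, goodness gives

$$\lambda^i(|B_i|/W)^\theta\le M\eta^\theta2^{-i(\theta-\omega)}. \tag{6}$$

Suppose that $y_i\le1$. We claim that

$$\varphi_{B_i}\le4\beta\delta+\epsilon_iE_i. \tag{7}$$

Otherwise Claim C.2 applies, with $U\le16\gamma|B_i|/\epsilon_i$. It gives

$$\epsilon_iE_i<KR\left(\frac{16\gamma|B_i|}{\epsilon_iW}\right)^\theta .$$

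By (6) and the definition of $\epsilon_i$, we obtain the contradiction

$$\epsilon_i^2\le\epsilon_i^{1+\theta}<16\gamma K\lambda^i(|B_i|/W)^\theta\le\epsilon_i^2 .$$

The absorber of $B_i$ has the same representative as $B_{i-1}$. By Proposition B.1(2),

$$\Delta_{B_{i-1}}\le\Delta_{B_i}+\gamma(\Delta_{B_i}+\varphi_{B_i})\le\lambda(\Delta_{B_i}+\varphi_{B_i}).$$

Divide by $E_{i-1}=\lambda E_i$ and use (7). Whether or not $y_i\le1$, we get

$$y_i\ge\min\{1,\ y_{i-1}-\epsilon_i-4\beta\delta/E_i\}.$$

The $\epsilon_i$ sum to at most $1/4$. Over $i\le i^*$, the terms $4\beta\delta/E_i$ sum to at most $\frac18(1+\frac12+\cdots)=\frac14$. Hence $y_i\ge1/2$.

**Step 5: summing the costs.** Suppose a good descent stops at $P$, of depth $i$. Then $r_P=r_{B_i}$, so (4) gives $D_P\ge E_i/2-\delta\ge E_i/4$.

If $P$ is a singleton, then $\mathtt{dsum}(S,P)\ge E_i/4$. Otherwise $i=i^*$, so $\delta>E_i/(32\beta\lambda)$ and

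$$f_\delta(D_P)\ge\sqrt{\delta E_i/4}\ge E_i/(12\beta).$$

In both cases, using Proposition B.2(1),

$$\mathtt{dsum}(S,P)\ge\frac{\min\{1,c(\delta)\}}{12\beta}\,E_i|P|^g\ge\frac{\min\{1,c(\delta)\}}{12\beta}\,R\,|C_0|^g\,\mu(P).$$

These stopping clusters are disjoint and have total probability at least $2^{-k-1}$. Also $|C_0|^g\ge\frac\eta2W^g$. Summing proves (3) with the constant $2^{-k-2}\eta/(12\beta)$.

Taking $\kappa$ to be the smallest constant obtained in the cases above proves Lemma C.1. □

## D Proofs of Theorems 4.3 and 4.4

Let $S$ be the set of medoids of an optimal $k$-clustering, so that $\mathtt{dsum}(S,\mathcal X)\le\mathtt{opt}_k$. Write $D_P=d(r_P,S)$. Divide $\mathcal X$ into $k$ *cells* according to the nearest point of $S$.

Among the active clusters whose representatives lie in a given cell, the *leader* is the one with the smallest $D_P$. Ties are broken by a fixed order of the representatives.

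For $j\ge1$, let $h_j$ be the minimum of $\mathtt{dist}_f$ when $k+j$ clusters are active. At that time there are at least $j$ non-leaders. Comparing a non-leader $P$ with its leader gives

$$h_j\le2|P|D_P. \tag{8}$$

By Proposition B.1(4), the $k$-clustering $\mathcal C$ satisfies

$$\mathtt{rcost}(\mathcal C)\le\gamma\sum_{j\ge1}h_j. \tag{9}$$

### D.1 Proof of Theorem 4.3

Choose $j$ non-leaders at the time when $k+j$ clusters are active. Their sizes sum to at most $n$. By Theorem 4.1, (8) and convexity,

$$\mathtt{opt}_k\ge c\sum_PD_P|P|^{1-\theta}\ge\frac{c\,h_j}2\sum_P|P|^{-\theta}\ge\frac{c\,h_j}{2}\cdot\frac{j^{1+\theta}}{n^\theta}.$$

Since $\sum_jj^{-1-\theta}$ converges, (9) gives the result. □

### D.2 Proof of Theorem 4.4

Let $\theta'=\theta(2\gamma)$ and $g'=1-\theta'=\log_2(1+1/\beta)$. Fix $j$. When $k+j$ clusters are active, suppose that $e$ cells contain no active representative. There are then $J=j+e$ non-leaders. Define

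$$\tau=\frac{h_j}2\left(\frac J{4n}\right)^{\theta'},\qquad \psi(P)=\min\{\tau,\ D_P|P|^{g'}\}.$$

We follow the potential

$$\Phi=\sum_{P\text{ non-leader}}\psi(P)+\frac1\beta\sum_{P\text{ leader}}\psi(P)$$

from the start of the run, when $\Phi\le\mathtt{opt}_k$.

Suppose that $A$ absorbs $B$. Inequality (1) holds with $g',\beta$ in place of $g,\lambda$. Also $|A\cup B|^{g'}\le(1+1/\beta)|A|^{g'}$. Hence

$$I:=\psi(A\cup B)-\psi(A)\le\tfrac1\beta\min\{\tau,\ D_A|B|^{g'}\}.$$

The growth of $A$ raises $\Phi$ by at most $I$. We consider three cases.

*Case 1: $B$ is not a leader.* Proposition B.1(2), applied to its leader, gives $D_A\le\beta D_B$. Thus $I\le\psi(B)$, and $\Phi$ does not increase.

*Case 2: $B$ is a leader and its cell contains another active representative.* Let $Z$ be next in line, possibly $Z=A$. Then $d(r_B,r_Z)\le2D_Z$, so

$$|B|\,d(r_A,r_B)\le2\gamma\min\{|B|,|Z|\}\,D_Z\le2\gamma|B|^{1-g'}|Z|^{g'}D_Z .$$

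It follows that $D_A|B|^{g'}\le D_B|B|^{g'}+2\gamma D_Z|Z|^{g'}$, and hence

$$I\le\frac{\psi(B)+2\gamma\,\psi(Z)}\beta .$$

Since $1-1/\beta=2\gamma/\beta$, the right side is exactly the amount released by removing $B$ and making $Z$ the leader. Again $\Phi$ does not increase.

*Case 3: $r_B$ is the last active representative in its cell.* Then $\Phi$ increases by at most $\tau/\beta\le\tau/3$. This happens at most $e\le J$ times before $k+j$ clusters remain.

When $k+j$ clusters remain, we therefore have $\Phi\le\mathtt{opt}_k+J\tau/3$. At least $3J/4$ of the non-leaders have size at most $4n/J$, and by (8) each of these has $\psi=\tau$. So $\Phi\ge3J\tau/4$, which gives $\mathtt{opt}_k\ge J\tau/3$. Since $J\ge j$,

$$h_j\le6\,(4n)^{\theta'}j^{-1-\theta'}\,\mathtt{opt}_k .$$

Summing over $j$ in (9) proves the theorem. □
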